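\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewenvironment{proof}[1][Proof]{\par\noindent\hspace{1em}{\itshape #1:}\ }{\hspace*{\fill}~$\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

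\title{\LARGE \bf Exact Delay-Independent Stability Thresholds\\ for Networks That Discard Outdated Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that holds the newest sample and discards outdated packets sees a delay that may vary arbitrarily fast but
never reverses the order of the data. For such links, the frequency test for constant delays is not sufficient for
delay-independent stability, and the peak-gain test is not necessary. This paper determines the threshold between them.
For every smooth time-invariant network whose linearization is stable with the links opened, one loop gain $\mu$
decides. If $\mu<1$, the equilibrium is locally exponentially stable for all bounded delays. If $\mu>1$, an eventually
periodic packet schedule with bounded delays destabilizes it. For irreducible networks, $\mu$ is the infimum of
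small-gain bounds in norms that count the swings of a signal, and $\mu<1$ yields an overshoot bound and a region of
attraction that do not depend on the delays. For one scalar link, $\mu$ is at most an absolute constant times the
geometric mean of the $H_\infty$ norm and the Hankel nuclear norm. In a loop of order $n$, it therefore exceeds the
$H_\infty$ norm by a factor $O(\sqrt n)$. This order is attained, whereas for the peak gain the factor can be of order
$n$. For directly coupled automated guided vehicles (AGVs) on straight references at constant speed, $\mu$ is obtained
in closed form on every fixed weighted digraph. For a published tuning, the admissible product of gain and degree is
1.70, compared with 2.38 for constant uniform delays.
\end{abstract}

\section{INTRODUCTION}

Vehicles and controllers that communicate over a wireless network usually stamp their packets, hold the newest sample
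and drop older ones that arrive late \cite{hespanha2007,bi2026}. Latency, jitter and losses then combine into a delay
$\tau(t)$ that can be long and can drop abruptly, but for which $t-\tau(t)$ never decreases. Under this model, Bi
\cite{bi2026} constructs a formation controller for AGVs that converges for every bounded delay. The same paper shows
that the common \emph{direct coupling} of delayed errors is delay-independently stable only below a gain threshold. That
threshold is derived for a constant uniform delay, which is not what the links produce. This raises the question of
which feedback loops tolerate \emph{every} delay of a newest-sample link.

Two classical tests bracket the answer. A stable scalar loop with transfer function $G$ and impulse response $g$
tolerates all constant delays if $\|G\|_\infty<1$, and does not if $\|G\|_\infty>1$ \cite{chen1995,gu2003}; see
\cite{munz2010} for constant delays in multi-agent systems. The peak-gain test $\|g\|_1<1$ covers all bounded
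time-varying delays. It is exact for general bounded time-varying perturbations \cite{dahleh1988}, but it makes no use
of the packet order. For positive systems the two tests coincide \cite{briat2017}; in general they can differ by a
factor proportional to the system order \cite{boyd1987}. The $L_2$ criteria for time-varying delays \cite{kao2004},
including those for sample-and-hold links \cite{cantoni2019} and for receivers that skip old packets
\cite{steinberger2021}, are sufficient conditions that depend on a delay bound. To our knowledge, no exact
delay-independent condition is available for general loops over such links.

A newest-sample link can stretch a signal, compress it and omit parts of it, but it cannot add swings. This paper shows
that norms which count swings capture all that matters for delay-independent stability. The contributions are:
\begin{enumerate}
\item For irreducible networks, a loop gain $\mu$ defined by step experiments equals the infimum of multi-pass
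small-gain bounds in a one-parameter family of norms (Theorem~\ref{thm:dual}).
\item For smooth networks that are stable with the links opened, $\mu=1$ is the exact threshold of local
delay-independent stability. In the irreducible case, the delays affect only the convergence rate
(Theorem~\ref{thm:stab}).
\item For a scalar loop of order $n$, $\|G\|_\infty\le\mu\le K_*\sqrt n\,\|G\|_\infty$ with an absolute constant $K_*$,
and $\sqrt n$ cannot be improved. The upper bound extends to networks with scalar packets, without dependence on their
size (Theorem~\ref{thm:root}).
\item For the direct coupling on straight references at constant speed, $\mu$ is an explicit spectral radius on every
fixed weighted digraph (Proposition~\ref{prop:agv}).
\end{enumerate}
The proofs borrow extremal norms from the theory of the joint spectral radius \cite{rota1960,berger1992}. The extraction
of a power law from a norm that is invariant under spreading is in the spirit of Krivine's theorem \cite{krivine1976}.
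Reparametrization-invariant norms are studied in \cite{frosini2009}, and the norms used here and their stopping-time
decomposition come from \cite{pisier1988,mirek2020}. Theorem~\ref{thm:root} uses the representation of nuclear Hankel
operators in \cite{bonsall1986}. The main text sketches the arguments, and the Appendix contains the complete proofs.

\emph{Notation:} $|\cdot|$ is the Euclidean or the induced matrix norm, $\spr$ the spectral radius, $\Var$ the total
variation and $H=1_{[0,\infty)}$ the unit step. For a transfer function, $\|\cdot\|_\infty$ is the $H_\infty$ norm; for
a signal, it is the supremum norm. We write $\|g\|_1=\int|g|$, and $a\lesssim b$ if $a\le Kb$ with a constant $K$.

\section{PROBLEM FORMULATION}\label{sec:prob}

Let $x$ collect the states of all agents. Link $k\in\{1,\dots,m\}$ transmits samples of $y_k=C_kx\in\R^{q_k}$, and its
receiver holds $u_k$:
\begin{equation}\label{eq:model}
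\dot x=f(x,u),\qquad u_k(t)=y_k(r_k(t)),\qquad t\ge0 .
\end{equation}
Here $r_k(t)=t-\tau_k(t)$ is the stamp of the newest packet received. Before the first arrival, we set
$r_k(t)=-\infty$ and $y_k(-\infty)=0$. Stacking gives $y=Cx\in\R^q$ and $u\in\R^q$, and $P_k$ denotes the projection
onto the block of link $k$.

\begin{assumption}\label{A1}
$f$ is of class $C^2$ near the origin, $f(0,0)=0$, and $A=\partial_xf(0,0)$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{A2}
Each $r_k$ is nondecreasing, right-continuous and piecewise constant, with finitely many jumps in bounded time, and
$r_k(t)\in\{-\infty\}\cup[0,t]$.
\end{assumption}
\begin{assumption}\label{A3}
(a) $r_k(t)\to\infty$ for all $k$; or (b) $t-\max\{r_k(t),0\}\le h$ for all $k$ and $t\ge0$, with a finite $h$.
\end{assumption}

A family $(r_k)$ that satisfies Assumption~\ref{A2} is called a \emph{schedule}. Assumptions~\ref{A2} and~\ref{A3} are
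the link model of \cite{bi2026} on a fixed graph. They restrict neither the sampling rate nor the jitter, and different
links are unrelated. The objective is to decide whether the origin is stable for all schedules with bounded delays.

With $B=\partial_uf(0,0)$, let $g(t)=C\ee^{At}B$ and $S(t)=\int_0^tg$ for $t\ge0$, and let $g=S=0$ for $t<0$. The
letter $G$ denotes both the convolution with $g$ and its transfer function. The network is \emph{irreducible} if no
subspace of $\R^q$ other than $\{0\}$ and $\R^q$ is invariant under all $P_k$ and all $g(t)$. A single scalar link is
irreducible. For several scalar links, irreducibility means that the digraph of the nonzero entries of $G$ is strongly
connected.

\section{LOOP GAIN}\label{sec:gain}

A \emph{signal} is a bounded Borel function on $\R$ that vanishes on some left half-line. A \emph{step signal} is, in
addition, right-continuous and piecewise constant with finitely many jumps. A \emph{resampling} is an operator
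$(Ry)_k(t)=y_k(r_k(t))$ whose time maps $r_k:\R\to[-\infty,\infty)$ are nondecreasing and right-continuous, take
finitely many values and equal $-\infty$ on a left half-line, possibly everywhere. Causality is not required, because a
long delay can supply it. The possible sequences of $p\ge0$ passes around the loop form the set
\[
\cT_p=\{R_pGR_{p-1}\cdots R_1GR_0:\ R_i\text{ resamplings}\}.
\]
For $T\in\cT_p$ and $v\in\R^q$, the step signal $T(vH)$ has a final value $M_Tv$. With $\cM_p=\{M_T:T\in\cT_p\}$, the
\emph{loop gain} is
\begin{equation}\label{eq:mu}
\mu=\sup_{p\ge1}\ \sup_{M\in\cM_p}\spr(M)^{1/p}.
\end{equation}
It satisfies $\mu(\kappa G)=|\kappa|\,\mu(G)$ for real $\kappa$. For one scalar link, $\mu$ is the largest amplification
per pass that repeated filtering and order-preserving resampling can extract from a unit step.

Each experiment bounds $\mu$ from below. For upper bounds, we measure the mean size of $l$ successive swings,
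\begin{equation}\label{eq:norm}
\begin{aligned}
F_l(y)&=\frac1l\sup_{t_0\le\dots\le t_l}\sum_{j=1}^l|y(t_j)-y(t_{j-1})|,\\
\|y\|_{(\theta)}&=\sup_{l\ge1}\,l^\theta F_l(y),\qquad 0\le\theta\le1 .
\end{aligned}
\end{equation}
This norm is the oscillation for $\theta=0$, the total variation for $\theta=1$, and a weak $1/\theta$-variation in
between. Resampling one link does not increase it. Let $\Gamma_p(\theta)$ be the supremum of the induced
$\|\cdot\|_{(\theta)}$ norms of all $T\in\cT_p$.

\section{STABILITY ANALYSIS}\label{sec:ana}

\subsection{Exactness of the Small-Gain Tests}

\begin{lemma}\label{lem:step}
If the network is irreducible, there is a $K$ such that $\|Ty\|_\infty\le K\mu^p\Var(y)$ for all $p\ge0$, $T\in\cT_p$
and signals $y$ of bounded variation.
\end{lemma}

\begin{theorem}\label{thm:dual}
Let Assumption~\ref{A1} hold. Then:
\begin{enumerate}
\item[(i)] $\mu^p\le\Gamma_p(\theta)<\infty$ for all $p\ge1$ and $\theta\in[0,1]$;
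\item[(ii)] if the network is irreducible, there is a $K$ such that $\inf_\theta\Gamma_p(\theta)\le Kp^2\mu^p$ for all
$p\ge1$, and hence
\[
\mu=\inf_{p\ge1}\ \inf_{0\le\theta\le1}\Gamma_p(\theta)^{1/p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
Lemma~\ref{lem:step} provides a norm $V$ that grows by at most $\mu$ per pass. Let $\phi(l)$ be its value on a train of
$l$ pulses. An experiment that turns $a$ unit swings into $j$ swings of size $\Delta$ can be repeated $s$ times side by
side, so $\Delta\phi(sj)\lesssim\mu^p\phi(sa)$ for all $s$. Averaging over $\log s$ replaces $\phi$ by a power of $l$,
and its exponent determines $\theta$.
\end{proof}

\subsection{The Stability Threshold}

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] If $\mu<1$, then for every $h$ there are $\delta,K,\eta>0$ such that
$|x(t)|\le K\ee^{-\eta t}|x(0)|$ for all $|x(0)|\le\delta$ and all schedules that satisfy Assumption~\ref{A3}(b).
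\item[(ii)] Let $\Gamma_p(\theta)<1$ for some $p\ge1$ and $\theta$, as is the case for irreducible networks with
$\mu<1$. Then there are $\delta,K,\eta>0$, independent of the schedule and of $h$, such that $|x(0)|\le\delta$ implies
$|x(t)|\le K|x(0)|$ for every schedule, $x(t)\to0$ under Assumption~\ref{A3}(a), and, under Assumption~\ref{A3}(b),
\[
|x(t)|\le K\ee^{-\eta t/(1+h)}|x(0)| .
\]
\item[(iii)] If $\mu>1$, the origin is unstable for some schedule with bounded, eventually periodic delays.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
Under the hypothesis of (ii), the integral equation of \eqref{eq:model} is a contraction in a norm equivalent to
\eqref{eq:norm}, uniformly over the schedules. For (i), a bounded delay lets only a window of length $O(p)$ influence
the result of $p$ passes appreciably, and Lemma~\ref{lem:step} applies on this window. For (iii), time is divided into
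long slots, and each slot replays samples of the previous one according to an experiment with $\spr(M_T)>1$.
\end{proof}

Thus $1/\mu$ is the exact delay-independent gain margin. The boundary case $\mu=1$ is not decided. For linear $f$, the
bounds hold for all initial states by scaling.

\subsection{Distance to the Frequency Test}

For a scalar, stable, strictly proper $G$ of order at most $n$, let $\|G\|_{\mathrm N}$ be the sum of its Hankel
singular values. There are at most $n$ of them and each is at most $\|G\|_\infty$, so
$\|G\|_{\mathrm N}\le n\|G\|_\infty$.

\begin{theorem}\label{thm:root}
There is an absolute constant $K_*$ such that the following holds under Assumption~\ref{A1}.
\begin{enumerate}
\item[(i)] For one scalar link and $G$ of order at most $n$,
\[
\|G\|_\infty\le\mu\le K_*\sqrt{\|G\|_\infty\|G\|_{\mathrm N}}\le K_*\sqrt n\,\|G\|_\infty .
\]
\item[(ii)] For any number of scalar links and entries $G_{jk}$ of order at most $n$,
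$\mu\le K_*\sqrt n\,\spr([\|G_{jk}\|_\infty])$.
\item[(iii)] For $G(s)=\sum_{i=1}^n(-1)^{i-1}/(1+\rho^is)$ and $\rho\to\infty$, we have $\|G\|_\infty\to1$,
$\|g\|_1\to n$ and $\liminf\mu\ge\sqrt{n/2}$.
\end{enumerate}
\end{theorem}

For the loops in (iii), the frequency test overestimates the gain margin by a factor of order $\sqrt n$, and the
peak-gain test underestimates it by a factor of the same order. The upper bounds follow from an estimate that is
uniform in the positions of the samples.

\begin{lemma}\label{lem:atoms}
Let $G$ be scalar. Let $\alpha$ and $\beta$ be real measures on $\R$ that consist of at most $a$ and $l$ atoms and
satisfy $|\alpha(I)|,|\beta(I)|\le1$ for every interval $I$. Then, for every $\Lambda\ge2$ and with an absolute
constant,
\begin{multline*}
\Bigl|\iint S(t-s)\,\dd\alpha(s)\,\dd\beta(t)\Bigr|\\
\lesssim\|G\|_\infty\max\{a,l\}\ln\Lambda+\|G\|_{\mathrm N}\min\{a,l\}/\Lambda .
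\end{multline*}
\end{lemma}

\begin{proof}[Proof (sketch)]
Split $S$ into dyadic time scales $\sigma$, and group the atoms into clusters separated by more than $\Lambda\sigma$.
Clusters wider than $\sigma$ are handled by Parseval's identity, and each gap between atoms is charged for only
$O(\ln\Lambda)$ scales. The self-interaction of a narrower cluster telescopes over the scales. Distant clusters interact
only through the tail of $S$, which the nuclear norm controls.
\end{proof}

\begin{remark}\label{rem:graph}
If $G=G_0W$ with a scalar $G_0$ and a constant matrix $W\ge0$, as for identical agents with scalar packets, then
$\mu(G)=\mu(G_0)\spr(W)$. Indeed, expansion along paths gives $|M_T|\le\mu(G_0)^pW^p$ entrywise, and equal time maps on
all links give $M_T=M_0W^p$ for any $M_0\in\cM_p(G_0)$.
\end{remark}

\section{APPLICATION TO AGV FORMATIONS}\label{sec:agv}

Consider $N$ unicycles whose references run along the first axis at the constant speed $v>0$. Vehicle $i$ has the
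position error $e_i\in\R^2$ and the heading error $\vt_i$. The weights $a_{ij}\ge0$ are constant, and
$d_i=\sum_ja_{ij}$. Let $\xi(\vt)=(\cos\vt,\sin\vt)^\top$, and let $\xi^\perp(\vt)$ be its rotation by $\pi/2$. The
direct coupling of \cite{bi2026}, with gains $\psi,b,c>0$ and $k_0=2\psi\sqrt b\,v$, reads
\begin{equation}\label{eq:agv}
\begin{aligned}
s_i&=(1+cd_i)e_i-c\textstyle\sum_ja_{ij}\,e_j(r_{ij}(t)),\\
\dot e_i&=v\xi(0)-\bigl[v\cos\vt_i+k_0\,\xi(-\vt_i)^\top s_i\bigr]\xi(-\vt_i),\\
\dot\vt_i&=-k_0\vt_i-bv\sinc(\vt_i)\,\xi^\perp(-\vt_i)^\top s_i ,
\end{aligned}
\end{equation}
where a link supplies zero until its first packet arrives. This system satisfies Assumption~\ref{A1}. Define
\[
\gamma_i=\frac{c}{1+cd_i}\coth\frac{\pi\psi}{2\sqrt{1+cd_i-\psi^2}},
\]
with the hyperbolic cotangent replaced by 1 if $1+cd_i\le\psi^2$.

\begin{proposition}\label{prop:agv}
On every weighted digraph, the loop gain of \eqref{eq:agv} is $\mu=\spr([\gamma_ia_{ij}])$, and if $\mu<1$, then
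Theorem~\ref{thm:stab}(ii) applies. If all $d_i$ equal $d$, then $\mu<1$ if and only if
\begin{equation}\label{eq:thr}
\sqrt{\max\{1+cd-\psi^2,0\}}\;\ln(1+2cd)<\pi\psi .
\end{equation}
\end{proposition}

\begin{proof}[Proof (sketch)]
$\gamma_i$ is the peak gain of the lateral dynamics of vehicle $i$. In the oscillatory case, a square wave at the
vehicle's own ringing frequency attains it. The links can retime each neighbor's oscillation to this frequency and lose
only a bounded number of swings per pass.
\end{proof}

For a constant uniform delay on a regular undirected graph, the condition is $cd<2\psi(1+\psi)$
\cite[Prop.~2]{bi2026}. With the tuning $\psi=0.7$ of that paper, this is $cd<2.38$, whereas the threshold in
\eqref{eq:thr} is $cd\approx1.70$. For example, three vehicles on the complete graph with unit weights and $c=1$ are
linearly stable for every constant uniform delay, but a packet schedule with bounded delays destabilizes them. The tuned
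value $cd=1$ of \cite{bi2026} satisfies \eqref{eq:thr}. On straight references, it therefore has local convergence with
delay-independent constants, the local counterpart of what is proved there for the cascade controller.

\section{CONCLUSIONS}

For smooth networks that are stable with the links opened, local delay-independent stability over newest-sample links
has the exact threshold $\mu=1$. For irreducible networks, small-gain tests in swing-counting norms reach this
threshold. For scalar loops of order $n$, it lies within a factor $O(\sqrt n)$ of the frequency test, and this order is
sharp. The general formula for $\mu$ is variational, and $K_*$ has not been optimized. Efficient computation of $\mu$,
persistent disturbances and switching weights are not treated.

\section*{APPENDIX}

\subsection{Preliminaries}

A composition of resamplings is a resampling. A step signal that runs through values of $y$ in their original order is
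a resampling of $y$. In particular, every $R$ can be written as $R'R$. Hence $\cT_{p+p'}=\cT_p\cT_{p'}$, and
$\Gamma_p(\theta)$ is submultiplicative in $p$. Composing $T\in\cT_p$ with further resamplings on both sides shows:
\begin{enumerate}
\item[(S1)] the map $v\mapsto T(vH(\cdot-s))(t)$ lies in $\cM_p$ for all $s,t$;
\item[(S2)] for $M\in\cM_p$, some $T\in\cT_p$ has $T(vH)=MvH$ for all $v$; hence $\cM_p\cM_{p'}\subset\cM_{p+p'}$.
\end{enumerate}
From \eqref{eq:norm}, $\|y\|_\infty\le F_1(y)$, $F_{2l}\le F_l\le F_1\le2\|y\|_\infty$, $F_l(Ry)\le mF_l(y)$ and
$F_l(Gy)\le\|g\|_1F_l(y)$. With $L=1+m\|g\|_1$, therefore,
\begin{equation}\label{eq:triv}
F_l(Ty)\le mL^pF_l(y),\qquad T\in\cT_p .
\end{equation}

\begin{lemma}\label{lem:sum}
Suppose that a linear operator $T$ satisfies $F_l(Tu)\le(a/l)^\theta\kappa(a/l)$ for all $a,l\ge1$ and all step signals
$u$ with at most $a$ jumps and $\|u\|_\infty\le1$. Then every step signal satisfies
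\[
\|Tu\|_{(\theta)}\le8\,\|u\|_{(\theta)}\sup_{z>0}\sum_{i\in\mathbb Z}\kappa(2^iz).
\]
\end{lemma}

\begin{proof}
Let $u^{l}$ start at zero and jump to the current value of $u$ whenever it differs from $u$ by more than $F_l(u)$. By
\eqref{eq:norm}, it has fewer than $l$ jumps. Also $\|u-u^l\|_\infty\le F_l(u)$, $u^1=0$, and $u^l=u$ for large $l$. So
$u$ is the finite sum of $u_i=u^{2^{i+1}}-u^{2^i}$, $i\ge0$. Here $u_i$ has at most $2^{i+2}$ jumps and
$\|u_i\|_\infty\le2\cdot2^{-i\theta}\|u\|_{(\theta)}$. Thus
$l^\theta F_l(Tu_i)\le8\kappa(2^{i+2}/l)\|u\|_{(\theta)}$, and we sum over $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\mathfrak A$ be the real algebra generated by the $P_k$ and the $S(t)$. We have $I,P_k\in\cM_0$ and
$S(t)\in\cM_1$. Since $Gu(t)=\int S(t-s)\,\dd u(s)$ for step signals, induction gives $\cM_p\subset\mathfrak A$. By
(S2), $\mathfrak A$ therefore has a basis of matrices $W_i\in\cM_{p_i}$.

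By irreducibility and Wedderburn's theorem, $\mathfrak A$ is simple. The set of $X\in\mathfrak A$ with $\tr(XY)=0$ for
all $Y\in\mathfrak A$ is an ideal that does not contain $I$, so it is zero. Hence $\max_i|\tr(XW_i)|$ is a norm on
$\mathfrak A$. For $M\in\cM_p$ and $p\ge1$, (S2) and \eqref{eq:mu} give $|\tr(MW_i)|\le q\mu^{p+p_i}$, so
$|M|\lesssim\mu^p$. For $p=0$, $M$ is a sum of distinct $P_k$, and $|M|\le1$.

Write $Ty=T'(R_0y)$ with $T'\in\cT_p$. The step signal $R_0y$ is a finite sum of terms $v_jH(\cdot-s_j)$ with
$\sum_j|v_j|\le m\Var(y)$. Now (S1) gives the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dual}}

\emph{(i):} Finiteness follows from \eqref{eq:triv}. For $M\in\cM_{p'}$, (S2) and $\|vH\|_{(\theta)}=|v|$ give
$|M^{jp}|\le\Gamma_p(\theta)^{jp'}$ for all $j$. Hence $\spr(M)^{p/p'}\le\Gamma_p(\theta)$.

\emph{(ii):} If $\mu=0$, then $S=0$ by Lemma~\ref{lem:step}, and the claim is trivial. Let $\mu>0$. The constants below
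depend only on the network. On step signals, define the norm
\[
V(u)=\sup_{p\ge0}\ \sup_{T\in\cT_p}\mu^{-p}\|Tu\|_\infty .
\]
Then $\|u\|_\infty\le V(u)\lesssim\Var(u)$ by Lemma~\ref{lem:step}, and $V(Tu)\le\mu^pV(u)$ for $T\in\cT_p$. In
particular, $V(u)$ depends only on the sequence of values of $u$.

\emph{Concatenation:} Let $\bigoplus_{j=1}^su_j$ be a step signal that runs through the values of $u_1$, returns to
zero, runs through those of $u_2$, and so on, and ends at zero. We claim that
\begin{equation}\label{eq:cat}
V\Bigl(\bigoplus_jTu_j\Bigr)\le\mu^p\,V\Bigl(\bigoplus_ju_j\Bigr),\qquad T\in\cT_p .
\end{equation}
By induction, it suffices to treat $T=RG$ and $T=R$. Let $D_0$ exceed the moduli of the jump times of all $u_j$ and of
the finite values of the time maps of $R$. For $D>D_0$, the signal
$u^D=\sum_j(u_j1_{(-\infty,D_0)})(\cdot-2jD)$ represents $\bigoplus_ju_j$. As $D\to\infty$, we have
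$Gu^D(2jD+t)\to Gu_j(t)$ for $|t|<D_0$, and $Gu^D((2j\pm1)D)\to0$.

For each $j$ in turn, sample $Gu^D$ at the times used by $R$, shifted by $2jD$, with $(2j-1)D$ in place of $-\infty$.
Then sample all links at $(2j+1)D$. With arrival times that do not depend on $D$, this defines resamplings $R^D$ such
that $R^DGu^D\to\bigoplus_jRGu_j$ in total variation. Since $V(R^DGu^D)\le\mu V(u^D)$, the claim follows for $T=RG$.
For $T=R$, omit $G$.

\emph{Pulse trains:} Let $w_l=\bigoplus_{j=1}^lH$, let $\mathbf e_1,\dots,\mathbf e_q$ be the coordinate vectors, and
put $\phi(l)=\max_iV(\mathbf e_iw_l)$. Then $\phi$ is nondecreasing and $1\le\phi(l)\le\phi(2l)\le2\phi(l)$. If $u$ has
at most $a$ jumps, the positive and negative parts of its coordinates are integrals of indicators of level sets, and
each indicator is a resampling of $w_a$. Hence
\begin{equation}\label{eq:up}
V(u)\le2q\,\phi(a)\|u\|_\infty .
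\end{equation}
Conversely, let a step signal $y$ have increments $z_j=y(t_j)-y(s_j)$ with $s_1<t_1\le s_2<\dots<t_l$ and
$|z_j|\ge\Delta>0$. We claim that
\begin{equation}\label{eq:low}
\Delta\,\phi(l)\lesssim V(y).
\end{equation}
Sampling $y$ at $t_1,t_1,t_2,t_2,\dots$ and at $s_1,t_1,s_2,t_2,\dots$ gives two resamplings whose difference is
$\bigoplus_jz_jH$. Deleting pulses is a resampling. By convexity, and after splitting real coefficients $c_j$ into
positive and negative parts,
\[
V\Bigl(\bigoplus_jc_jz_jH\Bigr)\le4\max_j|c_j|\,V(y).
\]
By irreducibility, the vectors $W_iz$ span $\R^q$ for every unit vector $z$, where the $W_i$ are the basis from the
previous proof. By compactness of the sphere, for each coordinate vector $\mathbf e$ we can thus write
$\Delta\mathbf e=\sum_ic_{ij}W_iz_j$ with $|c_{ij}|\lesssim1$. Then (S2) and \eqref{eq:cat} give
\[
\Delta V(\mathbf ew_l)\le\sum_i\mu^{p_i}V\Bigl(\bigoplus_jc_{ij}z_jH\Bigr)\lesssim V(y).
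\]

\emph{Exponent:} The sequence $\chi(i)=\log_2\phi(2^i)$ has increments in $[0,1]$. Fix a subsequence along which
$\chi(J)/J\to\theta_0\in[0,1]$. Let $T\in\cT_p$ with $p\ge1$, and let $u$ be a step signal with at most $a$ jumps and
$\|u\|_\infty\le1$. Let $\Delta_1\ge\dots\ge\Delta_l$ be the sizes of the increments of $Tu$ over some
$t_0\le\dots\le t_l$.

For a given $j$, let $i_1=\lceil\log_2(a+1)\rceil$ and $i_2=\lfloor\log_2j\rfloor$. The concatenation of $2^i$ copies
of $u$ has at most $2^{i+i_1}$ jumps. That of $2^i$ copies of $Tu$ has $2^{i+i_2}$ nonoverlapping increments of size at
least $\Delta_j$. By \eqref{eq:cat}--\eqref{eq:low},
\[
\Delta_j\lesssim\mu^p\,2^{\chi(i+i_1)-\chi(i+i_2)}\qquad\text{for all }i\ge0 .
\]
The sum of the exponents over $0\le i<J$ telescopes to $(i_1-i_2)\chi(J)+O(1)$. Taking geometric means along the
subsequence gives
\begin{equation}\label{eq:power}
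\Delta_j\lesssim\mu^p(a/j)^{\theta_0}.
\end{equation}

\emph{Summation:} By \eqref{eq:triv}, also $\Delta_j\le2F_{2j}(Tu)\lesssim L^p\min\{1,a/j\}$. Combine this bound with
\eqref{eq:power}, using the weights $\eps=1/(p+1)$ and $1-\eps$. As $(L/\mu)^{p\eps}\lesssim1$, we obtain
$\Delta_j\lesssim\mu^p(a/j)^{\theta'}$ whenever $|\theta'-\theta|\le\eps/2$, where $\theta=(1-\eps)\theta_0+\eps/2$.
Take $\theta'=\theta\pm\eps/4$, so that $1-\theta'\ge\eps/4$, and sum over $j\le l$:
\[
F_l(Tu)\lesssim p\,\mu^p\,(a/l)^\theta\min\{a/l,\,l/a\}^{\eps/4}.
\]
Lemma~\ref{lem:sum} gives $\|Tu\|_{(\theta)}\lesssim p^2\mu^p\|u\|_{(\theta)}$ for step signals. For a general signal,
write $Ty=T'(R_0y)$ and use $\|R_0y\|_{(\theta)}\le m\|y\|_{(\theta)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:stab}(i) and (ii)}

Here $R$ is the operator of the schedule, and all signals vanish for $t<0$. Let $\mathcal K$ be the convolution with
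$\ee^{At}H$, and choose $\eta_0>0$ with $|\ee^{At}|\lesssim\ee^{-2\eta_0t}$. Put $\mathcal Q=\mathcal KBRC$ and
$\tilde f(x,u)=f(x,u)-Ax-Bu$. The solution of \eqref{eq:model}, which is unique between successive arrivals, is the
fixed point of
\[
\Psi(x)=\ee^{At}x(0)H+\mathcal Qx+\mathcal K\tilde f(x,RCx),
\]
with the initial value $x(0)$ regarded as given.

\emph{(ii):} We have $\mathcal Q^{j+1}=\mathcal KB(RG)^jRC$. By causality, $(RG)^jR$ agrees on every half-line
$(-\infty,t]$ with an element of $\cT_j$. Submultiplicativity thus gives a $\lambda\in(0,1)$ with
\begin{equation}\label{eq:Q}
\|\mathcal Q^jx\|_{(\theta)}\lesssim\lambda^j\|x\|_{(\theta)},\qquad j\ge0 .
\end{equation}
The norm $\|x\|_*=\sup_j\lambda^{-j}\|\mathcal Q^jx\|_{(\theta)}$ is equivalent to $\|x\|_{(\theta)}$, and
$\|\mathcal Qx\|_*\le\lambda\|x\|_*$. No constant depends on the schedule.

Products obey $F_l(yz)\le\|y\|_\infty F_l(z)+\|z\|_\infty F_l(y)$, and $D\tilde f$ is Lipschitz near the origin and
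vanishes there. The mean-value formula therefore gives, for small signals $z,z'$,
\[
\|\tilde f(z)-\tilde f(z')\|_{(\theta)}\lesssim\bigl(\|z\|_{(\theta)}+\|z'\|_{(\theta)}\bigr)\|z-z'\|_{(\theta)} .
\]
Moreover, $\|\ee^{At}x(0)H\|_{(\theta)}\le\Var(\ee^{At}x(0)H)\lesssim|x(0)|$. So for $|x(0)|\le\delta$, $\Psi$ maps a
small ball into itself and contracts it by a factor $\lambda_1<1$. The differences
$\delta_j=\Psi^{j+1}(0)-\Psi^j(0)$ sum to $x$ and satisfy
\begin{equation}\label{eq:d1}
\|\delta_j\|_\infty\lesssim\lambda_1^j|x(0)| .
\end{equation}
This is the uniform bound. Since $f$ is Lipschitz near the origin,
\[
|\delta_{j+1}(t)|\lesssim\int_0^t\!\ee^{-2\eta_0(t-s)}\Bigl[|\delta_j(s)|+\sum_k|\delta_j(r_k(s))|\Bigr]\dd s .
\]
Under Assumption~\ref{A3}(a), induction gives $\delta_j(t)\to0$ for every $j$, and \eqref{eq:d1} gives $x(t)\to0$.
Under Assumption~\ref{A3}(b), induction gives
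\[
|\delta_j(t)|\lesssim(L_1\ee^{\eta_0h})^j\,\ee^{-\eta_0t}|x(0)|
\]
with $L_1\ge1$ independent of $h$. Choose $\eps_0\in(0,1)$ with
$\lambda_1^{1-\eps_0}(L_1\ee^{\eta_0})^{\eps_0}<1$. The geometric mean of the last bound, with weight $\eps_0/(1+h)$,
and of \eqref{eq:d1} is summable over $j$. This proves the estimate with $\eta=\eps_0\eta_0$.

\emph{(i):} It suffices to prove \eqref{eq:Q} for $\theta=0$, that is, in the supremum norm, with a constant that may
depend on $h$; the rest of the proof of (ii) then applies.

Take a maximal chain of subspaces invariant under all $P_k$ and $g(t)$. Each is a direct sum of subspaces of the links.
In suitable bases of the links, $G$ is therefore block triangular, and all resamplings are block diagonal. Every
diagonal block $\bar G$ is irreducible. Its loop gain is at most $\mu$, because the matrices $M_T$ are block triangular
as well.

Let $\mu<\lambda<1$, $\|u\|_\infty\le1$ and $y=\bar Gu$. Then $y$ is bounded and Lipschitz, uniformly in $u$. Fix $t$,
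$j\ge1$ and $D>0$, and consider $((R\bar G)^jRy)(t)$, which depends only on the restriction of $y$ to $(-\infty,t]$. The
part of $y$ on $[t-Dj,t]$ has variation $\lesssim1+Dj$. By Lemma~\ref{lem:step}, it contributes
$\lesssim(1+Dj)\mu^j$. The earlier part is bounded at every time $s$ by a multiple of $\ee^{-\eta_0(s-t+Dj)}$. The
operator $R$ and each factor $R\bar G$ multiply such a bound by at most $L_2\ee^{\eta_0h}$, with a constant $L_2$. This
part thus contributes $\lesssim(L_2\ee^{\eta_0h})^{j+1}\ee^{-\eta_0Dj}$.

For large $D$, depending on $h$, the induced norms of $(R\bar G)^j$ are therefore $O(\lambda^j)$, uniformly over the
schedules. The off-diagonal blocks are bounded operators and add only a polynomial factor in $j$. Increasing $\lambda$
slightly gives \eqref{eq:Q}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:stab}(iii)}

Choose $T=R_pG\cdots R_1GR_0$ and $v\in\mathbb C^q\setminus\{0\}$ with $M_Tv=zv$ and $|z|>1$. The real and imaginary
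parts of $v_k$ lie in the range of $C_k$, because those of $(M_Tv)_k$ do. Let $R'$ read the final value of the output
of $R_p$ and hold it from time 0. After replacing $R_p$ by $R_0R'R_p$, the operator $Z=R_pG\cdots R_1G$ satisfies
$ZR_0(vH)=zR_0(vH)$, and $R_0(vH)\ne0$. Let $E_i$ be the finite-dimensional space of step signals that jump, link by
link, only where the time maps of $R_i$ jump. With $E_0=E_p$, the operator $R_iG$ maps $E_{i-1}$ to $E_i$.

\emph{Schedule:} Let $D_0$ exceed the moduli of all jump times and finite values of these time maps, and let $D>D_0$.
Slot $j\ge0$ is the interval $[2jD,2(j+1)D)$, with center $c_j=(2j+1)D$. Nothing arrives in slot 0.
\begin{itemize}
\item In slot 1, one link $k_*$, chosen below, receives the sample stamped 0. It arrives at $c_1+t_*$, where $t_*$ is
the time at which $R_0(P_{k_*}vH)$ jumps.
\item In slot $j\ge2$, take $i\in\{1,\dots,p\}$ with $i\equiv j-1\pmod p$. Whenever a time map of $R_i$ jumps at $t$ to
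the value $s$, its link receives at $c_j+t$ the sample stamped $c_{j-1}+s$.
\item In every slot $j\ge1$, all links receive at $c_j+D_0$ a closing packet stamped $2jD$.
\end{itemize}
The stamps increase and precede the arrivals. The delays are eventually periodic and satisfy Assumption~\ref{A3}(b)
with $h=4D$.

\emph{Period map:} At the start of slot $j\ge1$, the loop has the finite-dimensional state $X_j=(x,u,\pi)$. Here $u$ is
the held value, and $\pi\in E_{(j-1)\bmod p}$ is the step signal formed by the contents of the nonclosing packets of
this slot. The map $X_j\mapsto X_{j+1}$ is $C^1$ near the origin and $p$-periodic in $j$. Since $A$ is Hurwitz, its
linearization converges as $D\to\infty$ to
\[
(x,u,\pi)\mapsto\bigl(-A^{-1}BCx,\ Cx,\ R_iG\pi+Y_iu\bigr),
\]
where $i\equiv j\pmod p$ and $Y_i$ is linear. Hence the Jacobian $J_D$ of the period map $X_1\mapsto X_{p+1}$ converges
to a matrix $J_\infty$ with $J_\infty(0,0,\pi)=(0,0,Z\pi)$.

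Choose $\rho\in(1,|z|)$ such that $J_\infty$ has no eigenvalue of modulus $\rho$. The spectral projections $\Pi_D$ for
the eigenvalues outside this circle converge to $\Pi_\infty$, which fixes $(0,0,R_0(vH))$. Thus, for some $k_*$ and some
$v'\in\{\Re v,\Im v\}$, $\Pi_\infty$ does not annihilate $(0,0,\pi_0)$, where $\pi_0=R_0(P_{k_*}v'H)$. Pick $x_0$ with
$C_{k_*}x_0=v'_{k_*}$. For $x(0)=\eps x_0$, we get $X_1=\eps X^D+o(\eps)$ with $X^D=(\ee^{2AD}x_0,0,\pi_0)$. Fix $D$ so
large that $\Pi_DX^D\ne0$ and that $J_D$ has no eigenvalue of modulus $\rho$.

\emph{Escape:} Use a norm in which $J_D$ expands by more than $\rho$ on the range of $\Pi_D$ and by less than $\rho$ on
its kernel. In a fixed neighborhood of the origin, the period map preserves the cone $|(I-\Pi_D)X|\le|\Pi_DX|$ and
multiplies $|\Pi_DX|$ there by at least $\rho$. Some iterate $J_D^jX^D$ lies in the interior of the cone. For all small
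$\eps>0$, so does the corresponding iterate of $X_1$, and the orbit leaves the neighborhood. Since $u$ and $\pi$ consist
of samples of $Cx$, the state $x$ leaves a fixed neighborhood as well. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:atoms}}

Write $\gamma=\|G\|_\infty$ and $\nu=\|G\|_{\mathrm N}$, and let $\cB(\alpha,\beta)$ be the double integral. All
constants are absolute. Reflecting time and exchanging the measures preserves $\cB$, so we assume $a\le l$. Summation by
parts gives, for every interval $I$ and likewise for $\beta$,
\begin{equation}\label{eq:parts}
\Bigl|\int_I\chi\,\dd\alpha\Bigr|\le\sup_I|\chi|+\int_I|\chi'| .
\end{equation}

\emph{Representation of $g$:} We follow \cite{bonsall1986}. The Hankel operator is symmetric, so
$g(t+s)=\sum_i\pm\varsigma_i\xi_i(t)\xi_i(s)$ with orthonormal $\xi_i\in L_2(0,\infty)$, $\varsigma_i\ge0$ and
$\sum_i\varsigma_i=\nu$. Let $X_i$ be the Laplace transform of $\sqrt t\,\xi_i(t)$. The identity
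$\int_0^r\sqrt{t(r-t)}\,\dd t=\pi r^2/8$ gives $G''=(8/\pi)\sum_i\pm\varsigma_iX_i^2$. By Parseval's identity, the area
integral of $|X_i|^2$ over $\Re z>0$ is $\pi$. That of $|G''|$ is thus at most $8\nu$. Now multiply the inversion formula
\[
t^2g(t)\ee^{-wt}=\frac1{2\pi}\int G''(w+\ii\omega)\ee^{\ii\omega t}\dd\omega
\]
by $4w\ee^{-wt}$ and integrate over $w>0$. This gives, for $t>0$,
\begin{equation}\label{eq:rep}
g(t)=\int_{\Re z>0}(\Re z)\,\ee^{-zt}\,\dd\mathfrak m(z),
\end{equation}
where the complex measure $\mathfrak m$ has total variation at most $16\nu/\pi$. In particular, $\|g\|_1\lesssim\nu$.

\emph{Scales:} Fix a smooth even $\varphi$ with support in $[-1,1]$ and integral 1, and let
$\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$. For $\sigma\in2^{\mathbb Z}$, put
$S_\sigma=S*(\varphi_{\sigma/2}-\varphi_\sigma)$, and define $\cB_\sigma$ like $\cB$ with the kernel $S_\sigma$. The
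sums of $S_\sigma$ over $2^{-J}\le\sigma\le2^J$ converge pointwise to $S-G(0)/2$. The constant contributes at most
$\gamma/2$ to $\cB$. It remains to bound $\sum_\sigma\cB_\sigma$ over finite ranges of consecutive scales. We use three
facts.

(a) \emph{Every sum of $S_\sigma(0)$ over consecutive scales is $O(\gamma)$.} The sum telescopes, and
$(S*\varphi_\sigma)(0)=\int_0^\infty g(t)\Phi(t/\sigma)\,\dd t$ with $\Phi(t)=\int_t^\infty\varphi$. Since $g=0$ for
$t<0$, we may replace $\Phi$ by a smooth compactly supported function that agrees with it on $[0,\infty)$. Parseval's
identity then gives the bound.

(b) \emph{Call the intervals $[j\sigma,(j+1)\sigma)$ cells. If $\alpha'$ and $\beta'$ are the restrictions of $\alpha$
and $\beta$ to unions of $a'$ and $l'$ cells, then}
\[
|\cB_\sigma(\alpha',\beta')|\lesssim\gamma\sqrt{a'l'} .
\]
\emph{Also $|S_\sigma^{(j)}|\lesssim\gamma\sigma^{-j}$ for $j\le2$.} Indeed, $\psi=\varphi_{1/2}-\varphi$ has mean zero,
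and the Fourier transform $G(\ii\omega)\hat\psi(\sigma\omega)/(\ii\omega)$ of $S_\sigma$ is
$O(\gamma\sigma(1+\sigma^2\omega^2)^{-2})$. This gives the pointwise bounds. With $k_\sigma(t)=\ee^{-|t|/\sigma}$, it
also gives
\[
|\cB_\sigma(\alpha',\beta')|\lesssim\gamma\sigma^{-1}\|\alpha'*k_\sigma\|_{L_2}\|\beta'*k_\sigma\|_{L_2}.
\]
By \eqref{eq:parts}, a cell $I$ contributes $O(\ee^{-\operatorname{dist}(t,I)/\sigma})$ to $(\alpha'*k_\sigma)(t)$. So
this function has supremum $O(1)$ and $L_1$ norm $O(a'\sigma)$, and likewise for $\beta'$.

(c) \emph{$S_\sigma(t)=0$ for $t\le-\sigma$. For $t\ge\sigma$,
$\sum_{j\le2}\sigma^j|S_\sigma^{(j)}(t)|\lesssim E_\sigma(t)$ with a nonincreasing $E_\sigma$, and the numbers
$e_\sigma=\sigma^{-1}\int_\sigma^\infty E_\sigma$ satisfy $\sum_\sigma e_\sigma\lesssim\nu$.} The first claim is
causality. For $t\ge\sigma$, \eqref{eq:rep} gives
\[
S_\sigma(t)=-\int\frac{\Re z}{z}\,\ee^{-zt}\Bigl[\int\psi(s)\ee^{\sigma zs}\dd s\Bigr]\dd\mathfrak m(z).
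\]
Since $\psi$ is smooth and has two vanishing moments, the bracket is
$O(\ee^{\sigma\Re z}\min\{|\sigma z|^2,|\sigma z|^{-2}\})$. We can thus take
\[
E_\sigma(t)=\int\frac{\Re z}{|z|}\min\{|\sigma z|^2,1\}\,\ee^{-(t-\sigma)\Re z}\,\dd|\mathfrak m|(z).
\]
Then $e_\sigma=\int\min\{|\sigma z|,|\sigma z|^{-1}\}\,\dd|\mathfrak m|$, whose dyadic sum is $O(\nu)$. By monotonicity,
\begin{equation}\label{eq:far}
\sum_{i\ge1}E_\sigma(i\Lambda\sigma)\le2e_\sigma/\Lambda .
\end{equation}

\emph{Clusters:} The atoms of both measures form a set of at most $2l$ points. At scale $\sigma$, cut this set at every
gap longer than $\Lambda\sigma$. A resulting cluster is \emph{narrow} if its diameter is at most $\sigma$, and
\emph{wide} otherwise. Each cell meets at most one cluster. Let $D_\sigma$ be the number of cells that meet a wide
cluster. A wide cluster with gaps $d_i$ has $\sum_i\min\{1,d_i/\sigma\}\ge1$, so it meets
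$O(\sum_i\min\{1,d_i/\sigma\})$ cells. A gap $d$ occurs inside a cluster only if $\sigma\ge d/\Lambda$, and the sum of
$\min\{1,d/\sigma\}$ over these scales is $O(\ln\Lambda)$. Hence
\begin{equation}\label{eq:cells}
\sum_\sigma D_\sigma\lesssim l\ln\Lambda .
\end{equation}
Let $\alpha_Q,\beta_Q$ be the restrictions to a cluster $Q$, and $\alpha_{\mathrm w},\beta_{\mathrm w}$ those to the
union of the wide clusters. With sums over the narrow clusters,
\begin{align*}
\cB_\sigma(\alpha,\beta)={}&\sum_Q\cB_\sigma(\alpha_Q,\beta_Q)+\sum_Q\cB_\sigma(\alpha-\alpha_Q,\beta_Q)\\
&+\cB_\sigma(\alpha,\beta_{\mathrm w}).
\end{align*}

\emph{First term:} Apply \eqref{eq:parts} in both variables to $S_\sigma(t-s)-S_\sigma(0)$. By (b),
\[
\cB_\sigma(\alpha_Q,\beta_Q)=S_\sigma(0)\alpha(Q)\beta(Q)+O(\gamma\diam Q/\sigma).
\]
A fixed set $Q$ is a narrow cluster on a range of consecutive scales $\sigma\ge\diam Q$. By (a) and a geometric series,
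it contributes $O(\gamma)$ in total. Any two clusters, at any scales, are nested or disjoint, so at most $4l$ sets
occur. The first terms thus sum to $O(\gamma l)$.

\emph{Second term:} Fix an atom of $\alpha$; its mass is at most 1 in modulus. By (c), the clusters to the left of its
own cluster contribute nothing. The $i$th cluster to the right lies at a distance greater than $i\Lambda\sigma$. If it
is narrow, it contributes $O(E_\sigma(i\Lambda\sigma))$ by \eqref{eq:parts}. By \eqref{eq:far}, the second term is
$O(ae_\sigma/\Lambda)$.

\emph{Third term:} If $D_\sigma\ge a$, then (b) bounds it by $O(\gamma\sqrt{aD_\sigma})=O(\gamma D_\sigma)$. Otherwise,
(b) gives $\cB_\sigma(\alpha_{\mathrm w},\beta_{\mathrm w})=O(\gamma D_\sigma)$. The part of $\beta_{\mathrm w}$ in one
cell interacts only with those narrow clusters that lie to its left, and the $i$th of them is at a distance greater than
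$i\Lambda\sigma$. By (c), \eqref{eq:parts} in both variables and \eqref{eq:far},
\[
|\cB_\sigma(\alpha-\alpha_{\mathrm w},\beta_{\mathrm w})|\lesssim D_\sigma e_\sigma/\Lambda\le ae_\sigma/\Lambda .
\]
Summing over $\sigma$ with \eqref{eq:cells} and (c) proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:root}}

\emph{Upper bounds:} Let $G\ne0$ be scalar, with $\gamma$ and $\nu$ as above. Let $u$ be a step signal with at most $a$
jumps and $\|u\|_\infty\le1$. A signed sum of $l$ successive increments of $Gu$ equals $4\cB(\alpha,\beta)$, where
$\alpha=\dd u/2$ and $\beta=\frac12\sum_j\pm(\delta_{t_j}-\delta_{t_{j-1}})$. These measures satisfy the hypothesis of
Lemma~\ref{lem:atoms} with $a$ and $2l$ atoms. Besides that lemma, we have
$lF_l(Gu)\le2\|g\|_1\min\{a,l\}\lesssim\nu\min\{a,l\}$. Put
\[
w=\frac{\gamma\max\{a,l\}}{\nu\min\{a,l\}} .
\]
Use the last bound if $w\ge1$, and Lemma~\ref{lem:atoms} with $\Lambda=2/w$ if $w<1$. The results are
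$\sqrt{\gamma\nu al}$ times $O(w^{-1/2})$ and $O(w^{1/2}\ln(2/w))$, respectively. In both cases,
\[
F_l(Gu)\lesssim\sqrt{\gamma\nu}\,(a/l)^{1/2}\min\{w,1/w\}^{1/4}.
\]
The sum of the last factor over dyadic values of $a/l$ is bounded by an absolute constant. By Lemma~\ref{lem:sum}, all
step signals satisfy
\[
\|Gu\|_{(1/2)}\le K_*\sqrt{\gamma\nu}\,\|u\|_{(1/2)} .
\]
Scalar resamplings do not increase this norm, so $|M|\le(K_*\sqrt{\gamma\nu})^p$ on $\cM_p$. This is the upper bound in
(i). Applied entry by entry, the estimate bounds $M\in\cM_p$ entrywise by $(K_*\sqrt n\,[\|G_{jk}\|_\infty])^p$, which
gives (ii).

\emph{Lower bound in (i):} For one scalar link, $|M|\le\mu^p$ on $\cM_p$. Fine sampling approximates each $G^iH$
uniformly on bounded intervals, so $\|G^pH\|_\infty\le\mu^p$. The Laplace transform gives
$|G(s)|^p/|s|\le\mu^p/\Re s$ for $\Re s>0$. Let $p\to\infty$.

\emph{(iii):} At any frequency $\omega$, at most one index has $\rho^{-1/2}<\rho^i|\omega|<\rho^{1/2}$. The fractions
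$1/(1+\rho^i\ii\omega)$ of the other indices are uniformly close to 1 for small $i$ and to 0 for large $i$. So
$G(\ii\omega)$ is uniformly close to $0$, $1$, $1/(1+\ii y)$ or $\ii y/(1+\ii y)$ with real $y$. Since
$G(\ii\rho^{-3/2})\to1$, it follows that $\|G\|_\infty\to1$.

For $t_j=\rho^{j+1/2}$, $0\le j\le n$, $S(t_j)$ tends to 1 for odd $j$ and to 0 for even $j$. Together with
$\|g\|_1\le n$, this gives $\|g\|_1\to n$. Resample $GH=S$ into the signal $u$ that jumps at $-t_{n+1-j}$ to $S(t_j)$,
for $j=1,\dots,n$. Then
\[
Gu(0)=\sum_{j=1}^nS(t_j)\bigl[S(t_{n+1-j})-S(t_{n-j})\bigr]+S(t_n)S(t_0)
\]
tends to $(-1)^{n-1}\lceil n/2\rceil$. As $Gu(0)\in\cM_2$, we get $\liminf\mu^2\ge n/2$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:agv}}

Link $(i,j)$, present if $a_{ij}>0$, carries $e_j$ to vehicle $i$. The linearization of \eqref{eq:agv} splits into a
longitudinal and a lateral part. Their transfer functions from $\sum_ja_{ij}u_{ij}$ to $e_i$ are
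\[
\frac{ck_0}{s+k_0(1+cd_i)},\qquad \frac{cbv^2}{s^2+k_0s+bv^2(1+cd_i)} .
\]
The first has the peak gain $c/(1+cd_i)\le\gamma_i$. Let $g_i$ be the impulse response of the second. If
$1+cd_i\le\psi^2$, then $g_i\ge0$. Otherwise, $g_i$ is a positive multiple of $\ee^{-k_0t/2}\sin\omega_it$ with
$\omega_i=\sqrt b\,v\sqrt{1+cd_i-\psi^2}$, and its lobes form a geometric series. In both cases, $\|g_i\|_1=\gamma_i$.
Let $\kappa=\spr([\gamma_ia_{ij}])$.

\emph{Upper bound:} In each of the two parts, one pass multiplies the vector of supremum norms of the link signals by at
most the matrix $W$ with the entries $W_{(i,j),(j,l)}=\gamma_ja_{jl}$ and zeros elsewhere. We have $W=UU'$ with
$U_{(i,j),j}=1$ and $U'_{j,(j,l)}=\gamma_ja_{jl}$, and $U'U=[\gamma_ja_{jl}]$. So $\spr(W)=\kappa$. Since
$\Gamma_p(0)\lesssim|W^p|$, Theorem~\ref{thm:dual}(i) gives $\mu\le\kappa$, and $\Gamma_p(0)<1$ for large $p$ if
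$\kappa<1$.

\emph{Lower bound:} Let $\kappa>0$. Keep only the lateral signals on the links inside a strongly connected component
with spectral radius $\kappa$. The other links can be silenced by time maps equal to $-\infty$, so this network has a
loop gain $\bar\mu\le\mu$. It is irreducible. Let $\zeta>0$ be the Perron vector, so that
$\gamma_i\sum_ja_{ij}\zeta_j=\kappa\zeta_i$ within the component.

Say that a signal has $J$ swings of height $\Delta$ if, on each link $(i,j)$, it takes the values
$\Delta\zeta_j,-\Delta\zeta_j,\Delta\zeta_j,\dots$ at $J$ increasing times. Fix $\eps\in(0,1)$. Resample such a signal so
that all links into vehicle $i$ carry square waves that start at time 0 and have a common half-period $D_i$. Take
$D_i=\pi/\omega_i$ in the oscillatory case. Otherwise, take $D_i$ so large that
$\int_{D_i}^\infty g_i\le\eps\gamma_i/2$.

There is an even $J_0$, depending only on $\eps$ and the network, with the following property. At the end of each of the
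half-periods $J_0+1,\dots,J$, the output of vehicle $i$ has the sign of its input and a modulus of at least
$(1-\eps)\kappa\Delta\zeta_i$. In the oscillatory case, this holds because the gain at the end of half-period $j$ is
$\int_0^{jD_i}|g_i|$. By continuity, the output has $J-J_0$ swings of height $(1-\eps)\kappa\Delta$.

Start from a step signal with $pJ_0+1$ swings of height 1 and variation $O(p)$. After $p$ passes, Lemma~\ref{lem:step}
gives $((1-\eps)\kappa)^p=O(p\bar\mu^p)$. Letting $p\to\infty$ and then $\eps\to0$ gives $\mu\ge\kappa$.

\emph{Equal degrees:} Here $\mu=d\gamma_1$, which is below 1 if $1+cd\le\psi^2$. Otherwise, put
$z=\pi\psi/(2\sqrt{1+cd-\psi^2})$. Then $\mu<1$ means $\tanh z>cd/(1+cd)$, that is, $2z>\ln(1+2cd)$, which is
\eqref{eq:thr}. \hfill$\blacksquare$

\end{document}
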